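**A SHORT PROOF OF THE LIMIT THEOREM FOR CONDITIONAL EXTREMES**

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In an i.i.d. sample of size $n$ from $(X,Z)$, let $M_{n,k}$ be the largest $Z$–value among the $k$ observations whose $X$–values are closest to $x_0$. Gangopadhyay proved, under smoothness conditions and for $k$ of order $n^\alpha$ with $\frac12\le\alpha<\frac23$, that $M_{n,k}$ behaves asymptotically like the maximum of $k$ independent draws from the conditional distribution $G(\cdot|x_0)$. We give a short proof that uses no smoothness of the density of $X$. It is enough that this density be bounded away from zero near $x_0$, and that $G_{xx}(z|x)$ exist and be bounded below for $x$ near $x_0$ and $z$ near the right end point of $G(\cdot|x_0)$. The approximation then holds uniformly in $z$ whenever $k\to\infty$ and $k=o(n^{2/3})$.

Key words: conditional extremes, nearest neighbor, Landau's inequality.

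## 1. INTRODUCTION AND STATEMENT OF THE PROBLEM

The limit laws for the maximum of i.i.d. random variables are classical; see Leadbetter, Lindgren and Rootzén (1983). Theorem 1 of Gangopadhyay (1995) carries them over to the maximum of the responses observed near a fixed value of a covariate. The purpose of this note is to prove that theorem more simply.

Let $(X_i,Z_i)$, $1\le i\le n$, be independent copies of a real pair $(X,Z)$, where $X$ has a density $f$. Fix a version $G(z|x)$ of the conditional distribution function of $Z$ given $X=x$, fix a point $x_0$, and put

$$G(z)=G(z|x_0),\qquad Z_F=\sup\{z: G(z)<1\}\le\infty .$$

Arrange the pairs as $(X_{n,1},Z_{n,1}),\dots,(X_{n,n},Z_{n,n})$ so that the distances $Y_{n,i}=|X_{n,i}-x_0|$ increase. Ties have probability zero. The statistic of interest is

$$M_{n,k}=\max\{Z_{n,1},\dots,Z_{n,k}\}.$$

Write $F_Y$ for the distribution function of $Y=|X-x_0|$. We assume that there are constants $c>0$, $K\ge0$, $0<\delta<1$ and $z_0<Z_F$ with the following properties.

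A. $F_Y(y)\ge cy$ for $0\le y\le\delta$.

B. $G_{xx}(z|x)$ exists and is at least $-K$ whenever $|x-x_0|\le2\delta$ and $z$ belongs to $J=\{z\in\mathbb R: z_0\le z\le Z_F\}$.

Both follow from Gangopadhyay's assumptions when $\delta$ is small. His assumption 1(a), that $f(x_0)>0$ and $f''$ is continuous at $x_0$, makes $f\ge f(x_0)/2$ near $x_0$ and so gives A with $c=f(x_0)$. His assumption 2(a), that $G_x$ and $G_{xx}$ exist and are bounded in a neighborhood of $(x_0,Z_F)$, gives B. (A neighborhood of $Z_F=\infty$ is understood to contain a half-line.) His remaining assumptions, the boundedness of $f'$ and the equicontinuity of $G_{xx}$, will not be needed.

The difficulty is that the $k$ neighbors lie at distance of order $k/n$ from $x_0$. Adding up $k$ first order errors gives $k^2/n$, which does not tend to zero in Gangopadhyay's range of $k$. He therefore conditions on the distances and expands both $f$ and $G$ to second order, so that the linear terms from the two sides of $x_0$ cancel. He then expands a $k$–fold product, truncates it, and removes the truncation with an exponential inequality adapted from Bhattacharya and Mack (1987).

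The shortest route we know in the literature starts from the result of Kaufmann and Reiss (1992) that, given $Y_{n,k+1}$, the $k$ nearest observations form an i.i.d. sample from a ball. This is the method of Falk, Hüsler and Reiss (2010, Theorem 3.5.2) and of Bugni, Canay and Kim (2026). For fixed $z$ near $Z_F$, Theorem 1(b) of the latter paper can be applied to the indicator of $\{Z\le z\}$. It gives an error of order $k^3/n^2$ once the same cancellation has been established. The complete argument thus consists of the Kaufmann–Reiss representation, the cancellation, an inequality for product measures and an estimate of the radius. Bugni, Canay and Kim also obtain the order $k^{3/2}/n$ without cancellation, through the Hellinger distance, and this is the earlier result closest to ours. For it they assume that the conditional densities are differentiable in quadratic mean, which Gangopadhyay's assumptions do not imply (see the example in Section 2).

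Our proof takes the $k$th power before making any estimate. The function $x\mapsto G^k(z|x)$ lies between 0 and 1, and under B its second derivative is at least $-Kk$. By the argument of Landau (1913), its slope near $x_0$ is then $O(\sqrt k)$, and not merely $O(k)$. Over a distance of order $k/n$ it changes by $O(k^{3/2}/n)$, and this is enough. The proof needs no expansion of $f$, no cancellation, no conditional law given the distances and no comparison of product measures.

## 2. THE LIMIT THEOREM FOR $M_{n,k}$

Put

$$R_{n,k}(z)=P(M_{n,k}\le z)-G^k(z).$$

**Theorem 1**

Suppose that A and B hold, and let $L=1+K/2$. Then for $\delta^{-2}\le k\le n$,

$$\sup_z|R_{n,k}(z)|\le\frac{L\,k^{3/2}}{c\,(n+1)}+G^k(z_0). \tag{2.1}$$

In particular, $R_{n,k}(z)\to0$ uniformly in $z$ if $k\to\infty$ and $k=o(n^{2/3})$.

The proof is in Section 3. Taking $k=[bn^\alpha]$ with $b>0$ and $\frac12\le\alpha<\frac23$ gives Gangopadhyay's Theorem 1 in full. That theorem states no rate. When $f$ is smooth, the second order arguments described above give a leading term $k^3/n^2$, the square of ours. We do not recover this finer rate, but the two terms vanish for the same sequences $k$.

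Uniformity in $z$ allows the maxima to be normalized. Let $\tilde M_k$ be the maximum of $k$ independent variables with distribution function $G(\cdot)$.

**Corollary 1**

Suppose that A and B hold, $k\to\infty$ and $k=o(n^{2/3})$. For any constants $a_k>0$ and $b_k$, if one of $a_k(M_{n,k}-b_k)$ and $a_k(\tilde M_k-b_k)$ converges in distribution as $n\to\infty$, then the other converges to the same limit.

Proof: Their distribution functions differ at $z$ by $R_{n,k}(b_k+z/a_k)$, which tends to zero.

Q.E.D.

**Example:**

The condition $k=o(n^{2/3})$ cannot be weakened, even under Gangopadhyay's smoothness assumptions. Let $X$ be uniform on $[-1,1]$ and let $x_0=0$. Given $X=x$, let $Z$ be uniform on $(0,1)$ with probability $1-x^2$ and uniform on $(1,2)$ with probability $x^2$. Near $x_0$, the density $f$ is constant and $G(z|x)$ is a quadratic in $x$ with bounded coefficients, so those assumptions hold. Here $Z_F=1$, and by (3.1) below,

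$$|R_{n,k}(1)|=1-E\prod_{i=1}^k(1-Y_{n,i}^2).$$

The number of observations within $k/(4n)$ of $x_0$ has mean $k/4$. By Markov's inequality, it is less than $k/2$ with probability at least $\frac12$. On that event at least $k/2$ of $Y_{n,1},\dots,Y_{n,k}$ exceed $k/(4n)$. Hence

$$|R_{n,k}(1)|\ge\tfrac12\left[1-\exp\{-k^3/(32n^2)\}\right],$$

which tends to zero only if $k=o(n^{2/3})$.

In this example the conditional law at $x$ puts mass $x^2$ outside the support of the law at $x_0$. Differentiability in quadratic mean would force that mass to be $o(x^2)$, so it fails here.

## 3. PROOF OF THEOREM 1

Lemma 1 is a standard estimate for the distance to the $k$th neighbor. Lemma 2 applies a one-sided form of Landau's argument to $G^k(z|x)$. Throughout, $\delta^{-2}\le k\le n$, so that $k\ge2$ and $k^{-1/2}\le\delta$.

**Lemma 1**

Under A,

$$E\min(Y_{n,k},\delta)\le\frac{k}{c\,(n+1)} .$$

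Proof: By A, $c\min(Y_{n,k},\delta)\le F_Y(Y_{n,k})$. Since $F_Y$ is continuous, the right side is the $k$th smallest of $n$ independent uniform variables on $(0,1)$, and has mean $k/(n+1)$.

Q.E.D.

**Lemma 2**

Assume B, fix $z\in J$, and put $H(x)=G^k(z|x)$. Then for every $x$,

$$|H(x)-H(x_0)|\le L\sqrt k\,\min(|x-x_0|,\delta).$$

Proof: For $|x-x_0|\le2\delta$, with $G$ and its derivatives evaluated at $(z|x)$,

$$H''(x)=k(k-1)G^{k-2}G_x^2+kG^{k-1}G_{xx}\ge-Kk .$$

Let $|x-x_0|\le\delta$ and $h=\pm k^{-1/2}$. Since $0\le H\le1$, Taylor's formula with Lagrange's remainder gives

$$1\ge H(x+h)-H(x)\ge hH'(x)-K/2 .$$

Using both signs of $h$, we get $|H'(x)|\le L\sqrt k$. The mean value theorem now proves the claim for $|x-x_0|\le\delta$. For all other $x$ it holds because $L\sqrt k\,\delta\ge1$.

Q.E.D.

**Proof of Theorem 1**

We condition on the covariates, as is usual for induced order statistics (Bhattacharya, 1974). Because the pairs are independent, the $Z_i$ are independent given $X_1,\dots,X_n$, with distribution functions $G(\cdot|X_i)$. The indices of the $k$ neighbors are determined by $X_1,\dots,X_n$. Thus

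$$P(M_{n,k}\le z)=E\prod_{i=1}^kG(z|X_{n,i}). \tag{3.1}$$

Let $z\in J$. A product of $k$ nonnegative numbers lies between the $k$th powers of the smallest and the largest of them. So the product in (3.1) lies between $\min_{i\le k}H(X_{n,i})$ and $\max_{i\le k}H(X_{n,i})$. By Lemma 2, both of these are within $L\sqrt k\min(Y_{n,k},\delta)$ of $H(x_0)=G^k(z)$. Taking expectations and using Lemma 1, we obtain

$$|R_{n,k}(z)|\le\epsilon:=\frac{L\,k^{3/2}}{c\,(n+1)},\qquad z\in J. \tag{3.2}$$

The other values of $z$ follow by monotonicity. If $z<z_0$, then (3.2) at $z_0$ shows that $P(M_{n,k}\le z)$ and $G^k(z)$ both lie in $[0,\,G^k(z_0)+\epsilon]$. If $Z_F<\infty$ and $z>Z_F$, then $G(Z_F)=1$ by right continuity, and (3.2) at $Z_F$ shows that both lie in $[1-\epsilon,\,1]$. This proves (2.1).

Finally, $G(z_0)<1$ because $z_0<Z_F$. The right side of (2.1) therefore tends to zero when $k\to\infty$ and $k=o(n^{2/3})$.

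Q.E.D.
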